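# Pathwise convergence rates for annealing processes: what the noise alone decides

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the diffusion $dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t$ with $\sigma^2(t)=c/\ln(t+2)$, we construct an explicit functional $H_t$ of the noise, the same for all potentials, such that $V(X_t)-\inf V\le H_t+o(1)$ almost surely. This holds for every $C^2$ potential with finitely many critical values that satisfies a growth condition, provided $c$ exceeds the critical constant. The tail of $H_t$ has the known large deviation exponent of $V(X_t)$, and $H_t=0$ with probability tending to one. Given $H_t=0$, annealing fails with stretched exponential, rather than polynomial, probability. We then allow any additive noise chosen without knowledge of $V$. On sufficiently large uniform classes of Morse potentials, at a fixed small accuracy and a prescribed horizon $T$, the optimal worst-case failure probability is $e^{-\Theta(T)}$. No temperature schedule does better than a power of $T$.

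*Key words and phrases.* Simulated annealing, diffusion, large deviations, almost sure bounds, open-loop control.

## 1. Introduction

Simulated annealing looks for the global minima of a potential $V$ on $\mathbb R^d$ by running the diffusion

$$dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t,\qquad X_0=x,\qquad \sigma^2(t)=\frac{c}{\ln(t+2)}.\tag{1}$$

For $c$ large enough, $V(X_t)$ tends to $\inf V$ in probability [3, 6, 9, 10]. Márquez [12] found the rate: for small $r>0$,

$$P\big(V(X_t)\ge\inf V+r\big)=t^{-2r/c+o(1)}.\tag{2}$$

He closed his discussion by asking for ways to accelerate the process.

The exponent in (2) does not involve $V$. We show that this reflects a property of the trajectories. Up to a much smaller probability, the event in (2) is contained in an event which has nearly the same exponent and is defined by the noise alone. The failures of annealing can therefore be foreseen, and removed, without looking at $V$ or at $X$. Section 1.2 contains the precise form of the two results below.

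*Pathwise bound.* There is a process $H_t\ge0$, built from $B$ and $\sigma$ only, with $P(H_t\ge r)=t^{-2r/c+o(1)}$ and $P(H_t=0)\to1$. For every potential satisfying A1 below, if $c$ exceeds its critical constant, then

$$\limsup_{t\to\infty}\big(V(X_t)-\inf V-H_t\big)\le0\qquad\text{a.s.}$$

*Acceleration.* For each uniform class of Morse potentials and each large horizon $T$, there is one additive noise that brings every potential of the class within $r$ of its minimum at time $T$, with probability at least $1-e^{-\kappa T}$. This order is optimal.

The pathwise bound needs no nondegeneracy. Its hypotheses are as follows.

**A1 (Assumptions about $V$).** The function $V$ is of class $C^2$, and:

(i) $\langle x,\nabla V(x)\rangle\ge |x|^2/K-K$ for some $K\ge1$, and $|\nabla V(x)|=o(\langle x,\nabla V(x)\rangle)$ as $|x|\to\infty$;

(ii) $V$ has finitely many critical values.

**Remark 1.** Under (i), part (ii) holds for Morse, Morse–Bott and real-analytic potentials. Every nonconstant polynomial with a positive definite leading form satisfies A1.

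*Symbols.* We write $\phi_s$ for the flow of $-\nabla V$ and $\varepsilon(t)=\sigma^2(t)/2$ for the temperature. We put $M_t=\int_0^t\sigma(s)\,dB_s$. The *action* of a control $u$ is $\frac14\int|u|^2$. The letter $C$ denotes constants that may change from line to line.

We recall earlier work in Section 1.1 and state the theorems in Section 1.2. Section 2 proves the pathwise bound, and Section 3 treats acceleration.

### 1.1. Previous results

**1.1.1. The critical constant.** Set

$$\Lambda_*=2\sup_{x\in\mathbb R^d}\ \inf_\psi\Big\{\max_s V(\psi(s))-V(x)\Big\},$$

where $\psi$ ranges over continuous paths from $x$ to $\operatorname{Argmin}V$. This is twice the critical depth of Hajek [8]. It is at most the constant $\Lambda$ that governs the spectral gap [9, 10]. Formula (2) is stated in [12] for $c>\Lambda$.

**1.1.2. Rates.** Tang and Zhou [16] bound the probability in (2), for Morse potentials and all $r>0$, by a negative power of $t$. Wang and Zhu [17] obtain the exponent $2r/c$ for degenerate minima, under a Poincaré-type hypothesis in each global well. On finite spaces, Catoni [2] showed that the best monotone schedule for a horizon $T$ still fails with polynomial probability. These results describe the law of $V(X_t)$. They do not identify the noise paths on which the algorithm fails.

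**1.1.3. Acceleration.** Much faster rates are available to methods that observe the objective. One may exchange a Langevin path with a gradient path [4], keep the best state of several paths [11], or let the noise depend on $V(X_t)-\inf V$ [14]. Gerber and Bornn [7] derandomize Metropolis annealing with low-discrepancy sequences; their acceptance step also evaluates the objective. The processes studied here use no feedback. As in (1), the potential acts only through the drift.

### 1.2. Statement of our results

**1.2.1. Pathwise bound.** Fix a large $t$ and put

$$\varepsilon=\varepsilon(t),\qquad h=\varepsilon^{1/2},\qquad\theta=\varepsilon^{1/5}.$$

The *grid* consists of the points $t-kh$, $k\in\mathbb N$, that lie in $[t/2,t]$. Let $I_t$ be the interval it spans. Let $\bar M$ be the piecewise linear interpolation of $M$ on the grid, and let $u$ be its derivative. The *gain* of an interval $J\subset I_t$ is

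$$g(J)=\max\Big\{\int_J\big(\tfrac14|u|^2-\theta\big),\ -\theta-\varepsilon\ln(1+|J|)\Big\}.$$

For $s<s'$ in $I_t$, let $G(s,s')$ be the supremum of $\sum_i g(J_i)$ over finite partitions of $[s,s']$ into intervals $J_i$. Put $G(s,s)=0$. Clearly $G(s,s'')\ge G(s,s')+G(s',s'')$ for $s\le s'\le s''$. Define

$$H_t=\sup_{s\in I_t}G(s,t)\quad\text{if }\ \sup_{I_t}|M-\bar M|\le\theta,\qquad H_t=+\infty\quad\text{otherwise}.\tag{3}$$

Thus $H_t\ge0$ depends only on the increments of $M$ in $[t/2,t]$.

The two terms of $g$ have a simple meaning. A burst of noise raises $V$ by at most its action. A well of depth $D$ holds the process for a time of order $e^{D/\varepsilon}$, so a wait of length $\ell$ should be worth a descent of $\varepsilon\ln\ell$.

**Proposition 1.** *For every $r>0$,*

$$\lim_{t\to\infty}\sigma^2(t)\ln P(H_t\ge r)=-2r.$$

*Moreover, $P(H_t>0)\le\exp(-(\ln t)^{1/4})$ for large $t$, and the set $\mathcal T=\{t:H_t=0\}$ has density one almost surely.*

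**Theorem 1 (Pathwise bound).** *Assume A1 and $c>\Lambda_*$, and let $x\in\mathbb R^d$. For all $\eta,R>0$ there is $\kappa>0$ such that, for large $T$, the following holds with probability at least $1-\exp(-T^\kappa)$:*

$$V(X_t)-\inf V\le H_t+\eta\qquad\text{for every }t\ge T\text{ such that }H_t\le R.\tag{4}$$

*Furthermore,*

$$\limsup_{t\to\infty}\big(V(X_t)-\inf V-H_t\big)\le0\qquad\text{a.s.}\tag{5}$$

The next statement follows at once.

**Corollary 1.** *Under the same assumptions, $V(X_t)\to\inf V$ almost surely as $t\to\infty$ in $\mathcal T$. For every $r>0$ there is $\kappa>0$ such that, for large $t$,*

$$P\big(V(X_t)\ge\inf V+r\ \big|\ H_t=0\big)\le\exp(-t^\kappa).$$

**Remark 2.** Without the restriction to $\mathcal T$, almost sure convergence fails even for quadratic $V$. By (2), for small $r$ the tail exponent of $H_t$ is the best that a process satisfying (4) can have. Conversely, (4) and Proposition 1 give the upper bound in (2) for all $r>0$ and $c>\Lambda_*$. The process $H$ and the set $\mathcal T$ do not depend on $V$, but $\kappa$ and the exceptional events may.

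**1.2.2. Acceleration.** Corollary 1 improves the rate by discarding a vanishing proportion of the Brownian paths. We now ask how far one can go by changing the noise altogether. A *noise* is a continuous $\mathbb R^d$-valued process $Z$ with $Z_0=0$, whose law does not depend on $V$ or $x$. It drives

$$X_t=x-\int_0^t\nabla V(X_s)\,ds+Z_t.\tag{6}$$

**A2 (The class $\mathcal M_K$, $K\ge1$).** We write $V\in\mathcal M_K$ if $V$ is of class $C^2$ and:

(i) $\|D^2V\|\le K$, and $D^2V$ is $K$-Lipschitz;

(ii) $\langle x,\nabla V(x)\rangle\ge|x|^2/K-K$;

(iii) wherever $|\nabla V|\le1/K$, all eigenvalues of $D^2V$ have modulus at least $1/K$.

Part (iii) is the strong Morse condition of [13]. The classes increase with $K$. Their union $\mathcal M$ consists of all Morse functions that satisfy (i) and (ii) for some $K$.

**Theorem 2 (Exponential rate).** *Let $K\ge1$ and $r>0$. There are constants $\kappa,C,T_0>0$, depending only on $d,K,r$, and for each $T\ge T_0$ a noise, with the following property. For all $V\in\mathcal M_K$ and $|x|\le K$, with probability at least $1-e^{-\kappa T}$, the point $X_T$ lies within $e^{-\kappa T}$ of a local minimum $z$ such that $V(z)<\inf V+r$. In addition, $V(X_T)\le\inf V+C$ surely.*

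**Corollary 2.** *Let $\omega(T)=o(T)$. There is one family of noises, indexed by the horizon $T$, such that for every $V\in\mathcal M$ and $x\in\mathbb R^d$,*

$$E[V(X_T)]-\inf V\le e^{-\omega(T)}\qquad\text{for all large }T.$$

For the converse, set

$$p_T(Z)=\sup_{V\in\mathcal M_K,\ |x|\le K}P\big(V(X_T)\ge\inf V+r\big).$$

**Theorem 3 (Lower bounds).** *There are $K_0,r_0,C>0$ such that, for $K\ge K_0$, $r\le r_0$ and $T\ge2$:*

(a) *$p_T(Z)\ge e^{-3T}/C$ for every noise $Z$;*

(b) *$p_T(Z)\ge T^{-C}$ if $Z_t=\int_0^t\sigma(s)\,dB_s$, for any deterministic $\sigma\in L^2([0,T])$, monotone or not.*

For such $K$ and $r$, Theorem 2 (applied with $r/2$) and Theorem 3 give $\inf_Zp_T(Z)=e^{-\Theta(T)}$.

**1.2.3. Comments.** The polynomial failure rate of annealing is thus not the price of ignoring the values of $V$. It comes from rare patterns in the Brownian path, and these patterns can be recognized without knowing the landscape.

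The noise of Theorem 2 has the form $f_T(t)+g_T(t)\zeta$, where $f_T$ and $g_T$ are deterministic and $\zeta$ is a single random vector. It depends on the horizon. We make no attempt to estimate $\kappa$ or $T_0$, and the values given by our proof are far from practical.

Several tools are borrowed. Lemma 2 adapts the path method and the $L^2$ estimate of Holley, Kusuoka and Stroock [9]. The action, the quasipotential and the tree formula come from Freidlin and Wentzell [5]. The union bound in Lemma 5 is the one used for universal traversal sequences [1]. Steering a system without sensors by a word in an automaton is an idea of Natarajan [15].

## 2. Proof of the pathwise bound

Section 2.1 concerns the noise alone. Section 2.2 bounds the time spent in a compact set. In Section 2.3 we combine ascents and waits by a deterministic induction. We assume throughout that $\inf V=0$.

### 2.1. Proof of Proposition 1

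**Step 1.** Each coordinate of $M$ has variance at most $Ch\varepsilon$ over a cell of the grid. By the Gaussian maximal inequality, and since $\ln t=O(1/\varepsilon)$,

$$P(H_t=\infty)\le C\,\frac th\exp\Big(-\frac{\theta^2}{Ch\varepsilon}\Big)\le\exp(-\varepsilon^{-21/20})\tag{7}$$

for large $t$.

**Step 2.** We may restrict the supremum in (3) to partitions whose endpoints lie on the grid. To see this, fix the number of intervals, the term of $g$ used on each, and a closed cell containing each endpoint. The total gain is then a convex function of the endpoints, and these range over a polytope whose vertices have grid coordinates. Intervals of length zero contribute $0$ or $-\theta$ and can be dropped.

Read such a partition backwards from $t$. It becomes a sequence of symbols of two kinds:

- a single cell, with gain $|\Delta M|^2/(4h)-h\theta$, where $\Delta M$ is the increment over the cell;
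- a wait of $k$ cells, $1\le k\le t/h$, with gain $-\theta-\varepsilon\ln(1+kh)$.

**Step 3.** Put $\beta=(1-\varepsilon)/\varepsilon(t/2)$, so that $\beta=1/\varepsilon-O(1)$. The variables $|\Delta M|^2/(4h)$ are independent. Each is stochastically smaller than $\frac12\varepsilon(t/2)\chi^2(d)$. Hence the sum of $E[e^{\beta\cdot\text{gain}}]$ over the possible values of one symbol is at most

$$w=\varepsilon^{-d/2}e^{-\beta h\theta}+e^{-\beta\theta}\sum_{1\le k\le t/h}(1+kh)^{-\beta\varepsilon}.$$

Since $(1+t)^{1-\beta\varepsilon}=O(1)$, the last sum is at most $Ch^{-1}\ln(1+t)$. Therefore $w\le\exp(-\frac12\varepsilon^{-3/10})$ for large $t$. Markov's inequality, summed over all nonempty sequences of symbols, gives

$$P(r<H_t<\infty)\le e^{-\beta r}\sum_{m\ge1}w^m\le2we^{-\beta r}\qquad(r\ge0).$$

With (7), this proves the large deviation upper bound and the bound on $P(H_t>0)$. For the lower bound, the last cell alone shows that $H_t$ stochastically dominates $\frac12\varepsilon\chi^2(d)-h\theta$.

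Finally, the expected proportion of $[2^k,2^{k+1}]$ lying outside $\mathcal T$ is summable in $k$. This proportion therefore tends to zero almost surely. ∎

### 2.2. Exit from a compact set

The first lemma will also be used in Section 3.

**Lemma 1.** *Let $\nabla V$ be $K$-Lipschitz.*

(a) *Two solutions of (6) satisfy $|X_s-X'_s|\le e^{Ks}\big(|x-x'|+\sup_{[0,s]}|Z-Z'|\big)$.*

(b) *Let $s_*=1/(4K)$ and $Z_s=Z^0_s+\alpha(s)\zeta$. Here $\alpha$ is deterministic and increases continuously from $0$ to $1$ on $[0,s_*]$, and $\zeta$ is independent of $Z^0$ with density at most $p$. Then $X_{s_*}$ has density at most $2^dp$.*

*Proof.* Part (a) is Gronwall's lemma. Fix $Z^0$. By (a), two values $\zeta,\zeta'$ give

$$|X_{s_*}-X'_{s_*}|\ge(1-Ks_*e^{Ks_*})|\zeta-\zeta'|\ge\tfrac12|\zeta-\zeta'|.$$

The map $\zeta\mapsto X_{s_*}$ thus has a $2$-Lipschitz inverse, which proves (b). ∎

**Lemma 2.** *Let $X$ solve (1), let $F$ be compact and let $0<D<c/2$. Suppose that every $y\in F$ is joined to a point outside $F$ by a path on which $V<V(y)+D$. Then there are an open set $O\supset F$ and $\kappa>0$ with the following property. For large $T$, with probability at least $1-\exp(-T^\kappa)$, there is no subinterval of $[T/2,2T]$ of length $T^{2D/c}$ during which $X$ stays in $O$.*

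*Proof.* **Step 1.** By compactness, we can choose $D'\in(0,D)$, finitely many open balls $B(y_j,\rho_j)$ covering $F$, and polygonal paths $\psi_j$ on $[0,1]$ starting at $y_j$, such that

$$V(\psi_j(p)+y)\le V(y_j+y)+D'\qquad(|y|\le\rho_j,\ 0\le p\le1),$$

and such that the closed balls $\bar B(\psi_j(1),\rho_j)$ miss $F$. Take a smooth open set $O$ with $F\subset O\subset\bigcup_jB(y_j,\rho_j)$ that also misses these closed balls.

For $f\in C_c^\infty(O)$ and $|y|\le\rho_j$,

$$f(y_j+y)=-\int_0^1\langle\nabla f(\psi_j(p)+y),\dot\psi_j(p)\rangle\,dp.$$

Square, multiply by $e^{-\beta V(y_j+y)}$, integrate in $y$ and sum over $j$. This gives

$$\int_Of^2e^{-\beta V}\le Ce^{\beta D'}\int_O|\nabla f|^2e^{-\beta V}\qquad(f\in H^1_0(O),\ \beta\ge0).\tag{8}$$

**Step 2.** Let $T/2\le s\le s_1\le2T$. Let $f(s,y)$ be the probability of staying in $O$ until time $s_1$, starting from $y$ at time $s$. It solves

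$$\partial_sf+\varepsilon(s)\Delta f-\langle\nabla V,\nabla f\rangle=0$$

with zero boundary values. Put $\beta(s)=1/\varepsilon(s)$ and $N(s)=\int_Of^2e^{-\beta(s)V}$. Fix $D''\in(D',D)$. Since $\beta'(s)\le C/T$ and $2D''/c<1$, inequality (8) gives, for large $T$,

$$N'(s)=2\varepsilon(s)\int_O|\nabla f|^2e^{-\beta V}-\beta'(s)\int_OVf^2e^{-\beta V}\ge T^{-2D''/c}N(s).$$

We have $N(s_1)\le|O|$, and $e^{\beta V}\le T^C$ on $O$. Hence

$$\int_Of(s,y)\,dy\le T^C\exp\big(-\tfrac12(s_1-s)T^{-2D''/c}\big).\tag{9}$$

**Step 3.** The function $f$ depends only on $V$ in $O$. To bound it, we may therefore assume that $\nabla V$ is $K'$-Lipschitz for some $K'\ge1$.

On an interval of length $1/(4K')$, decompose $M$ into its total increment and an independent bridge. Lemma 1(b) shows that the transition density over this interval is at most $C(\ln T)^{d/2}$. By (9) and the Markov property,

$$\sup_yf(s,y)\le T^C\exp\big(-\tfrac12(s_1-s-1)T^{-2D''/c}\big).$$

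Every interval of length $T^{2D/c}$ contains an interval of length $T^{2D/c}-1$ that starts at an integer. A union bound over at most $2T$ integers finishes the proof, because $D''<D$. ∎

### 2.3. Proof of Theorem 1

Fix $\eta>0$ and $A\ge1$. Call $t$ *regular* if $H_t<\infty$ and $|M_s-M_{s'}|\le A$ for all $s,s'\in I_t$ with $|s-s'|\le1$. We shall construct events $E_T$, of probability at least $1-\exp(-T^\kappa)$, such that for large $T$,

$$\text{on }E_T,\qquad V(X_t)\le H_t+\eta\quad\text{for every regular }t\in[T,2T].\tag{10}$$

**Step 1 (Reduction to (10)).** Suppose that $H_t\le R$, and let $J\subset I_t$ have length at most $1$. Use the partition made of $J$ followed by one wait until $t$. It gives

$$\tfrac14\int_J|u|^2\le R+2\theta+\varepsilon\ln(1+t)\le R+c/2+2.$$

So $t$ is regular for a value of $A$ that depends only on $R$ and $c$. Applying (10) at $T,2T,4T,\dots$ yields (4), with a smaller $\kappa$.

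Next, for $A$ large, the probabilities $P(\sup_{k\le s\le k+2}|M_s-M_k|>A/2)$ are summable over $k\in\mathbb N$. Almost surely, every large $t$ with $H_t<\infty$ is then regular. Hence (5) follows from (10) and the Borel–Cantelli lemma.

**Step 2 (Confinement).** By A1(i) and Itô's formula, $|X_s|^2+C(2T-s)$ is a nonnegative supermartingale on $[0,2T]$. Therefore

$$\sup_{s\le2T}|X_s|\le e^{\sqrt T}\tag{11}$$

outside an event of probability at most $CTe^{-2\sqrt T}$.

Assume (11), and let $t\in[T,2T]$ be regular. Let $\tilde M$ interpolate $M$ linearly at the points $t-k\in I_t$, $k\in\mathbb N$. Then $|M-\tilde M|\le A$, and the derivative of $\tilde M$ has norm at most $A$. By A1(i), the process $\tilde Y=X-M+\tilde M$ satisfies

$$\frac d{ds}|\tilde Y|^2\le-2\langle X,\nabla V(X)\rangle+2A|\nabla V(X)|+2A|\tilde Y|\le-|\tilde Y|^2/C+C.$$

For large $T$ it follows that, during $[3t/4,t]$, the process $X$ stays in a ball whose radius depends only on $V$ and $A$.

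From now on we work on $[3t/4,t]$, with

$$Y=X-M+\bar M,\qquad y(s)=V(Y_s).$$

Then $|X-Y|\le\theta$, $Y_t=X_t$ and $\dot Y=-\nabla V(X)+u$.

Let $0=e_0<\dots<e_n$ be the critical values of $V$. There is a constant $L>e_n$, depending only on $V$ and $A$, such that $y<L$. Put $e_{n+1}=L+1$. Let $\gamma\in(0,1/2)$ be less than half of every gap $e_{j+1}-e_j$. We choose $\gamma$ at the end of the proof.

**Step 3 (Ascents).** Suppose that $e_j+\gamma\le y\le e_{j+1}-\gamma$ on $[s,s']$, for some $j$. Then $p=|\nabla V(Y)|$ is bounded below by a positive constant that does not depend on $T$. Also $\dot y\le-p^2+C\theta p+p|u|$. Since $(1-\gamma)p|u|\le(1-\gamma)^2p^2+\frac14|u|^2$, we obtain, for large $T$,

$$(1-\gamma)\dot y\le\tfrac14|u|^2-\gamma(1-\gamma)p^2+C\theta p\le\tfrac14|u|^2-\theta.$$

Consequently,

$$G(s,s')\ge y(s')-y(s)-L\gamma.\tag{12}$$

**Step 4 (Waits).** For $1\le i\le j\le n$, let $F_{ij}$ be the set of points $z$ such that $V(z)\ge e_{i-1}+\gamma$ and $z$ is joined to $\{V\le e_{i-1}+\gamma\}$ by a path in $\{V\le e_{j+1}-\gamma\}$. This last sublevel set is a compact manifold with boundary, so it has finitely many path components. Hence $F_{ij}$ is compact.

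Every $z\in F_{ij}$ can leave $F_{ij}$ along a path on which $V<V(z)+e_j-e_i+3\gamma$. There are two cases.

- If $V(z)\le e_i-\gamma$, the gradient flow takes $z$ below the level $e_{i-1}+\gamma$.
- If $V(z)>e_i-\gamma$, follow the flow for a long time $S$, and then follow the image under $\phi_S$ of the path in the definition of $F_{ij}$. For large $S$, this image lies in $\{V\le e_j+\gamma\}$ and ends strictly below the level $e_{i-1}+\gamma$.

Fix $D_0\in(\Lambda_*/2,c/2)$, and put $F_0=\{\gamma\le V\le L\}$. None of the sets $F_0,F_{ij}$ meets $\operatorname{Argmin}V$. Lemma 2 therefore applies to $F_0$ with $D=D_0$, and to $F_{ij}$ with $D=\min(D_0,\,e_j-e_i+3\gamma)$.

Let $E_T$ be the event that (11) and these finitely many conclusions of Lemma 2 all hold. For large $T$, whenever $Y$ is in one of these compact sets, $X$ is in the corresponding neighborhood $O$.

Work on $E_T$. If $Y$ stays in $F_{ij}$ during $[s,s']$, then $\varepsilon\ln(1+s'-s)\le e_j-e_i+3\gamma+o(1)$. Thus

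$$G(s,s')\ge-(e_j-e_i)-4\gamma.\tag{13}$$

Moreover, $Y$ cannot stay in $F_0$ during all of $[3t/4,t]$. So $y<\gamma$ at some time in this interval.

**Step 5 (Chaining).** In this step the constants $C$ depend only on $n$ and $L$, and not on $\gamma$. We prove the following claim by downward induction on $i=n+1,\dots,1$.

*If $y(s)=e_{i-1}+\gamma$ and $y\ge e_{i-1}+\gamma$ on $[s,s']$, then*

$$G(s,s')\ge y(s')-e_{i-1}-C\gamma.\tag{14}$$

If $y\le e_i-\gamma$ on $[s,s']$, this follows from (12). That is always the case when $i=n+1$.

Otherwise, let $m\le n$ be the largest index such that $y$ reaches $e_m-\gamma$ on $[s,s']$. For $i\le j\le m$, let $\tau_j$ be the first time in $[s,s']$ at which $y=e_j-\gamma$. Put $\tau_{m+1}=s'$. We show by a second induction, on $j=i,\dots,m+1$, that

$$G(s,\tau_j)\ge y(\tau_j)-e_{i-1}-C\gamma.\tag{15}$$

For $j=i$, this follows from (12). Assume (15) for all indices up to $j$. Let $q$ be the last time in $[\tau_i,\tau_{j+1}]$ at which $y\le e_i+\gamma$. Choose $k\in\{i,\dots,j\}$ with $\tau_k\le q\le\tau_{k+1}$. We bound three consecutive pieces.

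- By (15) for the index $k$, we have $G(s,\tau_k)\ge e_k-e_{i-1}-C\gamma$.
- On $[s,q]$ we have $e_{i-1}+\gamma\le y\le e_{k+1}-\gamma$, and $y(s)=e_{i-1}+\gamma$. So $Y$ stays in $F_{ik}$, and (13) gives $G(\tau_k,q)\ge-(e_k-e_i)-4\gamma$.
- We have $G(q,\tau_{j+1})\ge y(\tau_{j+1})-e_i-C\gamma$. If $q=\tau_{j+1}$, this holds because $y(q)\le e_i+\gamma$. If $q<\tau_{j+1}$, it is (14) for the index $i+1$.

When the three bounds are added, $e_k$ and $e_i$ cancel. This gives (15) for $j+1$. Both inductions have at most $n+1$ steps, so the constants depend only on $n$ and $L$. The case $j=m+1$ of (15) is (14).

We can now conclude. If $y(t)\le\gamma$, then $V(X_t)\le H_t+\gamma$. Otherwise, by Step 4, there is a last time $s\in[3t/4,t]$ with $y(s)=\gamma$. Then (14) with $i=1$ gives

$$H_t\ge G(s,t)\ge V(X_t)-C\gamma.$$

Choosing $\gamma$ so that $(C+1)\gamma\le\eta$ proves (10), and with it Theorem 1. ∎

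## 3. Proof of the acceleration rates

The noise of Theorem 2 is a finite sequence of bursts separated by long rests. We show that, with overwhelming probability, the bursts act on the local minima as the letters of a deterministic automaton. Only finitely many automata can occur, and one word works for all of them.

In Sections 3.1–3.4 we take $V\in\mathcal M_K$ with $\inf V=0$. All constants are uniform over this class.

### 3.1. Relaxation of the gradient flow

By A2, the critical points lie in $\bar B(0,K)$, and any two of them are at distance at least $2/K^2$. Their number is therefore at most some $n=n(d,K)$. It also follows that $|\nabla V(y)|\le K(|y|+K)$ and $V(y)\le K(|y|+K)^2/2$.

By the Newton–Kantorovich theorem, if $|\nabla V(y)|\le1/(2K^3)$, then there is a critical point within $2K|\nabla V(y)|$ of $y$. Hence, for each $\rho>0$, we have $|\nabla V|\ge g_\rho>0$ at all points whose distance to the critical set is at least $\rho$.

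Put $\rho_0=1/(4K^2)$. If $z$ is a critical point, then $\|D^2V-D^2V(z)\|\le1/(2K)$ on $\bar B(z,2\rho_0)$. If $z$ is a local minimum, this gives

$$|\phi_s(y)-z|\le e^{-s/(2K)}|y-z|\qquad(|y-z|\le2\rho_0,\ s\ge0).\tag{16}$$

**Lemma 3.** *For each $R$ there is $\lambda>0$ such that, for large $\tau$, the set of $y\in B(0,R)$ for which $\phi_\tau(y)$ is not within $\rho_0$ of a local minimum has Lebesgue measure at most $e^{-\lambda\tau}$.*

*Proof.* **Step 1.** Let $z$ be a critical point that is not a local minimum. Let $\Sigma_\ell$ be the set of points whose orbit stays in $B(z,\rho_0)$ for a time $\ell$.

Let $w$ be the difference of two such orbits. Split it as $w=w_-+w_+$ along the negative and positive eigenspaces of $D^2V(z)$. We have $\dot w=-(D^2V(z)+E)w$, where $\|E\|\le1/(2K)$. Hence $Q=|w_-|^2-|w_+|^2$ satisfies

$$\dot Q\ge|w|^2/K\ge Q/K.$$

If $w_+(0)=0$, it follows that $|w(0)|\le2\rho_0e^{-\ell/(2K)}$. Fubini's theorem along a negative eigendirection gives $|\Sigma_\ell|\le Ce^{-\ell/(2K)}$.

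**Step 2.** Put $b=1+4dK^2$ and $s_k=b^{k-N}\tau$ for $0\le k\le N$, where $N$ is a constant chosen below. Along an orbit from $B(0,R)$, the potential drops by at most $C$ in total. So it drops by at most $C/N$ on one of the intervals $[s_k,s_{k+1}]$. For large $\tau$, all these intervals have length at least $1$.

On each unit subinterval of that interval, the orbit has length at most $\sqrt{C/N}$ and contains a point where $|\nabla V|\le\sqrt{C/N}$. Thus $|\nabla V|\le(1+K)\sqrt{C/N}$ throughout $[s_k,s_{k+1}]$. Choose $N$ so that this is less than $g_{\rho_0}$. The orbit then stays in a single ball $B(z,\rho_0)$, with $z$ critical, during $[s_k,s_{k+1}]$.

If $z$ is a local minimum, the orbit stays in that ball forever, by (16). Otherwise $\phi_{s_k}(y)\in\Sigma_{(b-1)s_k}$. The Jacobian of $\phi_s$ is at least $e^{-dKs}$, so the set of such $y$ has measure at most

$$Ce^{dKs_k}e^{-2dKs_k}\le C\exp(-dKb^{-N}\tau).$$

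Summing over $k$ and $z$ proves the lemma. ∎

### 3.2. A finite alphabet of controls

For distinct local minima $z,z'$, let $W(z,z')$ be the infimum of $\frac14\int|\dot\psi+\nabla V(\psi)|^2$ over absolutely continuous paths from $z$ to $z'$ of any duration. A straight segment shows that $W\le C_0$ for a constant $C_0$. Reversing time gives

$$W(z,z')-W(z',z)=V(z')-V(z).\tag{17}$$

**Lemma 4.** *Let $0<\delta<1$. There are $S>0$ and controls $u_1=0,u_2,\dots,u_m$ on $[0,S]$, with actions $a_1,\dots,a_m$, that have the following property. For every $V\in\mathcal M_K$ and all distinct local minima $z,z'$, there is an index $i$ such that $a_i\le W(z,z')+2\delta$ and the solution of $\dot\psi=-\nabla V(\psi)+u_i$, $\psi(0)=z$, satisfies $|\psi(S)-z'|\le\rho_0/4$.*

*Proof.* Take a path from $z$ to $z'$ whose action is at most $W(z,z')+\delta/2$. Expanding the square shows that $\int|\nabla V(\psi)|^2\le C$. So, for $\rho\le\rho_0$, the path spends a time at most $C/g_\rho^2$ outside the closed balls of radius $\rho$ around the critical points.

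Treat these balls one after another. For each ball that the current path meets, replace the piece between the first and the last visit by a straight segment of duration $1$. This adds at most $Cn\rho^2$ to the action, which is at most $\delta/2$ for a suitable $\rho$. The new path has duration at most $S=n+C/g_\rho^2$. Extend it to $[0,S]$ by resting at $z'$. We have obtained a control on $[0,S]$, of action at most $W(z,z')+\delta$, that leads from $z$ to $z'$.

For each integer $k$ with $0\le k\delta\le C_0+2$, the primitives of the controls of action at most $k\delta$ form a compact subset of $C([0,S];\mathbb R^d)$. Choose a finite $\frac14\rho_0e^{-KS}$-net inside this subset. Let $u_1,\dots,u_m$ be the derivatives of the elements of all these nets. Lemma 1(a) gives the conclusion. ∎

### 3.3. A universal word

Fix $n$, $r$, a number $\delta\le r/(6n)$ and costs $a_1=0,a_2,\dots,a_m\ge0$. Consider a set $Q$ of at most $n$ states, with maps $z\mapsto z\cdot i$ from $Q$ to $Q$ for $1\le i\le m$, and with a function $V:Q\to[0,\infty)$ whose minimum is $0$.

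We call this automaton *admissible* if $z\cdot1=z$ for all $z$, and if there are real numbers $W(z,z')$ satisfying (17) such that, for $z\ne z'$,

$$W(z,z')-\delta\le\min\{a_i:z\cdot i=z'\}\le W(z,z')+2\delta.\tag{18}$$

**Lemma 5.** *There is a finite word in the letters $1,\dots,m$ which, in every admissible automaton, sends every state to a state where $V<r$.*

*Proof.* Draw letters independently, with probabilities proportional to $e^{-\beta a_i}$. The normalizing constant lies in $[1,m]$. In an admissible automaton, the successive states form a Markov chain whose transition probabilities $p(z,z')$ are all positive. By (17) and (18),

$$p(z,z')\le m^2e^{3\beta\delta}e^{-\beta(V(z')-V(z))}\,p(z',z).\tag{19}$$

We use the tree formula [5, Chapter 6, Lemma 3.1]. It states that the stationary probability $\pi(z)$ is proportional to the sum, over spanning trees directed towards $z$, of the product of $p$ along the edges.

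Let $V(z_*)=0$. In a tree directed towards $z$, reverse the path from $z_*$ to $z$. This is a bijection onto the trees directed towards $z_*$. Applying (19) to each reversed edge, we get

$$\pi(z)\le m^{2n}e^{3n\beta\delta}e^{-\beta V(z)}\pi(z_*)\le m^{2n}e^{-\beta r/2}\qquad\text{if }V(z)\ge r.$$

Whether a word succeeds depends only on the maps and on the subset $\{V\ge r\}$. Up to relabeling of the states, there is a finite number $\mathcal N$ of such data, and $\mathcal N$ does not depend on $\beta$. Choose $\beta$ so that $\mathcal Nn^2m^{2n}e^{-\beta r/2}<1$.

Each of these finitely many chains converges to its stationary law. So, for a long enough random word, the probability of failure in some automaton from some starting state is less than $1$. ∎

### 3.4. Proof of Theorem 2

**Step 1 (The noise).** Take $\delta=\min(1/2,\,r/(6n))$, the controls of Lemma 4 and the word of Lemma 5. Let $\zeta$ be uniform on the ball of radius $\min(\rho_0/8,\sqrt{\delta/K})$ centered at $0$. For a large parameter $\tau$, put

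$$\rho_\tau=\rho_0e^{-K(S+1+\tau)},\qquad\tau'=2K\big(K(S+1+\tau)+1\big).$$

To *play the letter $i$* is to let the force $\dot Z$ be, in succession:

1. the control $u_i$, for a time $S$;
2. the constant $4K\zeta$, for a time $1/(4K)$;
3. zero, for a time $\tau+\tau'$.

The same vector $\zeta$ is used for every letter. The second stage has action at most $\delta$. By Lemma 1(a), it moves the solution by at most $\rho_0/4$ from the unforced orbit.

The noise plays the letter $1$, and then the word. Its total duration is an increasing affine function of $\tau$. We choose $\tau$ so that this duration equals $T$. Then $\tau\ge T/C$ for large $T$.

**Step 2 (The automaton).** Fix $V\in\mathcal M_K$ and $|x|\le K$. Let $Q$ be the set of local minima of $V$. For $z\in Q\cup\{x\}$, let $y_{z,i}$ be the point reached from $z$ after the first two stages of the letter $i$.

These points lie in a fixed ball. By Lemma 1(b), each has a density at most $C$. By Lemma 3, outside an event of probability at most $Ce^{-\lambda\tau}$, every $\phi_\tau(y_{z,i})$ is within $\rho_0$ of a local minimum. Denote that local minimum by $z\cdot i$. We work outside the exceptional event.

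The resulting automaton on $Q$ is admissible:

- By (16) and the bound on the second stage, $z\cdot1=z$.
- For the same reasons, the control given by Lemma 4 for the pair $z,z'$ satisfies $z\cdot i=z'$. This is the upper bound in (18).
- Suppose that $z\cdot i=z'\ne z$. Play the first two stages from $z$, follow the flow for a long time, and finish with a short segment to $z'$. This shows that $W(z,z')\le a_i+\delta$, which is the lower bound in (18).

**Step 3 (The process follows the automaton).** Suppose that $X$ is within $\rho_\tau$ of $z\in Q\cup\{x\}$ when the letter $i$ begins. After the first two stages and a rest of length $\tau$, Lemma 1(a) shows that $X$ is within $\rho_0$ of $\phi_\tau(y_{z,i})$. It is therefore within $2\rho_0$ of $z\cdot i$. By (16), at the end of the letter its distance to $z\cdot i$ is at most

$$2\rho_0e^{-\tau'/(2K)}\le\rho_\tau.$$

By induction over the letters, $X_T$ is within $\rho_\tau$ of the state that the word reaches from $x\cdot1$. By Lemma 5, this state is a local minimum with $V<r$. Both $\rho_\tau$ and $Ce^{-\lambda\tau}$ are at most $e^{-\kappa T}$ for a suitable $\kappa$ and large $T$.

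Finally, $\frac d{dt}V(X_t)\le\frac14|\dot Z_t|^2$, and the total action of the noise is bounded independently of $T$. So $V(X_T)\le C$ surely. ∎

*Proof of Corollary 2.* Let $\kappa_k$ and $C_k$ be the constants of Theorem 2 for $K=k$ and $r=1/k$. Choose $T_k\uparrow\infty$, each at least the corresponding $T_0$, such that $(C_k+k)e^{-\kappa_kT}\le e^{-\omega(T)}$ for $T\ge T_k$. For $T_k\le T<T_{k+1}$, use the noise associated with $k$.

Fix $V\in\mathcal M$ and $x$. For large $k$, we have $V\in\mathcal M_k$ and $|x|\le k$, and every local minimum with $V<1/k$ is global. Hence $E[V(X_T)]\le(C_k+k)e^{-\kappa_kT}$. ∎

### 3.5. Proof of Theorem 3

Consider the potentials

$$V_b(x)=\tfrac12|x|^2+2\cos x_1+bx_1,\qquad|b|\le b_0.$$

For small $b_0$, these are double wells that belong to one class $\mathcal M_{K_0}$. There is $r_0>0$ such that $V_b\ge\inf V_b+r_0$ in each of the following cases:

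- $|x_1|\le1$, for any $|b|\le b_0$;
- $x_1\ge0$ and $b=b_0$;
- $x_1\le0$ and $b=-b_0$.

The first coordinate $\xi^b$ of $X$ solves a closed one-dimensional equation with a $3$-Lipschitz drift.

**Step 1 (Any noise).** Start at $x=0$. By Gronwall's lemma, the map $b\mapsto\xi^b_T$ is $e^{3T}$-Lipschitz. Suppose that the process fails neither for $b_0$ nor for $-b_0$. Then $\xi_T^{b_0}<-1$ and $\xi_T^{-b_0}>1$. So $|\xi^b_T|\le1$ on a set of parameters of measure at least $2e^{-3T}$. Taking expectations and using Fubini's theorem, we get

$$1\le2p_T(Z)+b_0e^{3T}p_T(Z).$$

This proves (a).

**Step 2 (Any schedule).** Take $b=b_0$, and start at the nonglobal local minimum $z$, for which $z_1>0$. Write $\xi=\xi^{b_0}$, and let $N$ be the first coordinate of $Z$. The drift of $\xi$ differs from $-\xi$ by a bounded function. Hence $|\xi_t-U_t|\le C_1$, where

$$U_t=\int_0^te^{-(t-s)}\,dN_s.$$

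There is $\rho>0$ with the following property. If $\xi_{t_1}\ge z_1$, and if the increments of $N$ over subintervals of $[t_1,T]$ of length at most $1$ are bounded by $\rho$, then $\xi_T\ge0$. Indeed, solutions are ordered by their initial values, so it suffices to start at $z_1$. Over each unit of time, the flow contracts a neighborhood of $z_1$ by a fixed factor, and the noise contributes at most $e^3\rho$.

Let $t_1$ be the last $t\in[1,T]$ such that $\int_{t-1}^t\sigma^2\ge\alpha/\ln T$, and put $t_1=0$ if there is none. Then $[t_1,T]$ splits into at most $T+1$ intervals on each of which $N$ has variance at most $\alpha/\ln T$. All but the first have length $1$. For a small constant $\alpha$, the Gaussian maximal inequality shows that the condition on the increments holds with probability at least $1/2$. This event is independent of the past at time $t_1$.

If $t_1=0$, the process therefore fails with probability at least $1/2$. If $t_1>0$, the centered Gaussian variable $U_{t_1}$ has variance at least $e^{-2}\alpha/\ln T$. Thus

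$$P(\xi_{t_1}\ge z_1)\ge P(U_{t_1}\ge z_1+C_1)\ge T^{-C},$$

and (b) follows. ∎
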